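# Robust Zero-Sum Markov Games with a Hidden Opponent: The Value a Learner Can Secure

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust zero-sum Markov game, the maximizer faces an opponent and a worst-case transition kernel together. Online performance is measured by signed regret against the robust minimax value $V^\star$. We ask whether the learner must see the opponent's actions. Without ambiguity it need not: $\widetilde O(\sqrt K)$ regret over $K$ episodes is known. We show that regret becomes linear at every nontrivial radius of a total variation (TV), KL or $\chi^2$ ball, and we identify the benchmark that replaces $V^\star$. It is the value $W$ of a dynamic program in which Nature's earlier perturbations may be correlated with later transitions. One learner secures $KW-o(K)$ in every finite game. Conversely, every game has an extension with the same $V^\star$ and $W$ in which no learner secures more than $K(W+\varepsilon)$. For TV radius $\sigma\le1/2$, the learner runs in polynomial time and the long-run minimax regret per episode is $\Theta(\sigma\min\{H,1/\sigma\}^2)$. For a learning minimizer, the corresponding benchmark is a nominal value.

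## 1 Introduction

Robust reinforcement learning scores a policy by its worst return over kernels near a nominal one [1, 2]. Zhou and Wei [3] study this criterion in zero-sum Markov games with one shared payoff, so that Nature sides with the minimizer. They motivate it by a defender who faces an attacker and uncertain failures. Their learner records both players' actions, and its dual variables are indexed by both. A defender often does not observe the attacker's action. Does that matter?

The nominal theory suggests that it does not. The signed regret of [3] is the robust version of Nash-value regret, which is $\widetilde O(\sqrt K)$ against an arbitrary unobserved opponent [6]. Two things change under ambiguity. First, the robust backup is convex in the transition law, and the learner sees only that law's average over the hidden action. Second, the backup is concave in the continuation value, while a no-regret learner controls continuation values only on average over episodes. An opponent can be generous in some episodes and harsh in others, and Nature can then discard the generosity. This second effect persists in games where the first has no effect on the value.

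We determine the combined cost of the two effects. The contributions are:

- **An attainable benchmark.** We define the *clairvoyant value* $W\le V^\star$ and give a learner that secures it against every adaptive opponent. It uses nominal trajectories and needs no coverage assumption (Theorem 1).
- **A matching converse for every game.** Duplicating states and adding decoy actions changes neither $V^\star$ nor $W$. Among all benchmarks with this invariance, $W$ is the largest attainable one (Theorem 2).
- **The size and asymmetry of the loss.** We find the minimax order of the loss for TV balls (Theorem 3) and the exact benchmark for the minimizer (Theorem 4).

### 1.1 Related Work

**Robust Markov games.** The online guarantees of [3, 7] concern players controlled by one learner. Fail-state conditions for learning under TV ambiguity from nominal interaction are studied in [8]. Decentralized robust V-learning [9] restricts the size of the ambiguity sets and assumes an accurate backup estimator. Shi et al. [10] center the ball at the kernel averaged over the other players. Wang [11] notes that this averaging changes the payoff, and uses a generative model to sample a fixed joint action repeatedly. The first effect above is therefore known. We know of no earlier characterization of what can be secured against an unobserved, arbitrary opponent.

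**Uninformed Markov games.** Without ambiguity, Tian et al. [4] obtain $\widetilde O(K^{2/3})$ Nash-value regret. Liu et al. strengthen the benchmark [5] and then reach $\widetilde O(\sqrt K)$ [6]. Our block updates are a form of their V-learning schemes [4, 5], with implicit exploration [12, 13]. That a changing opponent can simulate latent states underlies the external-regret lower bounds of [4, 14]. We apply that idea to Nash-value regret, which those bounds leave attainable.

**Risk measures and incomplete information.** Nested criteria depend on when uncertainty is resolved [15, 16]. For TV, our recursion is a game version of the risk-level recursion for CVaR [17, 18], with a level that shrinks at each step. That recursion does not in general compute optimal static CVaR [19]; see [20] for an interpretation. Our promises adapt budget augmentation [21] and the dual game of an uninformed player [22].

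| Work | Ambiguity | Opponent | Its action is seen | Guarantee |
|---|---|---|---|---|
| [3] | yes | controlled | yes | conditional regret bounds against $V^\star$ |
| [11] | TV | generative model | yes | robust coarse correlated equilibrium |
| [4–6] | no | arbitrary | no | sublinear regret against $V^\star$ |
| This paper | TV, KL, $\chi^2$, … | arbitrary | no | $V^\star$ unattainable; $W$ attainable and optimal |

## 2 Preliminaries

A game $M$ has horizon $H$, initial state $s_1$, and finite sets $\mathcal S,\mathcal A,\mathcal B$, with $S=|\mathcal S|$ and $A=|\mathcal A|$. The available states may depend on the step. The nominal kernels are $P_h(\cdot\mid s,a,b)$ and the rewards are $r_h(s,a)\in[0,1]$. The learner chooses $a$ and maximizes, except in Theorem 4. For $\nu\in\Delta(\mathcal B)$, write $P_h^{s,a,\nu}=\sum_b\nu(b)P_h(\cdot\mid s,a,b)$.

Each nominal row $P$ has its own ambiguity set, of one of two types.

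- **(TV)** The ball $\{Q:\frac12\|Q-P\|_1\le\sigma\}$, with $0<\sigma<1$. The game has an absorbing fail state with zero reward.
- **($\phi$)** The ball $\{Q\ll P:\mathbb E_P\,\phi(Q/P)\le\sigma\}$, with $\sigma>0$. Here $\phi:[0,\infty)\to[0,\infty)$ is convex and continuous, $\phi(1)=0$, and $\phi(t)/t\to\infty$. This includes KL and $\chi^2$.

### 2.1 Robust Value Functions and Bellman Equation

By Lemma 5, the worst-case expectation of a continuation value $V$ is

$$\rho(P,V)=\inf\bigl\{\mathbb E[\xi V(s')]:\ s'\sim P,\ \operatorname{Law}(\xi)\in\mathcal Q\bigr\},\tag{1}$$

where the infimum is over joint laws of $s'$ and a *multiplier* $\xi$. Under (TV), $\mathcal Q=\{\operatorname{Ber}(1-\sigma)\}$. Under ($\phi$), $\mathcal Q$ consists of the finitely supported laws on $[0,\infty)$ with $\mathbb E\xi=1$ and $\mathbb E\phi(\xi)\le\sigma$.

In both cases $\mathcal Q$ is convex and its members have a common mean $\gamma$, equal to $1-\sigma$ or $1$. Put $L_{H+1}=0$, $L_h=1+\gamma L_{h+1}$ and $\ell=\min\{H,1/\sigma\}$. Under (TV), $L_1\le\ell$.

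Opponent policies are Markov. A learner policy may depend on the learner's history within the episode, including memory symbols that it draws along with its actions. Values are defined on these histories by $V_{H+1}=0$ and

$$V_h=\mathbb E_{\pi,\nu}\bigl[r_h(s,a)+\rho(P_h(\cdot\mid s,a,b),V_{h+1})\bigr].$$

Write $J(\pi,\nu)=V_1$. For Markov policies this is the payoff of [3]. The robust minimax value is $V^\star=V_1^\star(s_1)$, where $V^\star_{H+1}=0$ and

$$V_h^\star(s)=\min_\nu\max_a\ \mathbb E_{b\sim\nu}\bigl[r_h(s,a)+\rho(P_h(\cdot\mid s,a,b),V^\star_{h+1})\bigr].$$

### 2.2 Online Objective

In episode $k$, the learner chooses $\pi^k$. The opponent, who may know $\pi^k$ and the entire past, chooses $\nu^k$. A trajectory is drawn from the nominal kernels, and the learner sees only the states and its own choices. The signed regret of [3] is

$$\operatorname{Reg}(K)=\sum_{k=1}^K\bigl(V^\star-J(\pi^k,\nu^k)\bigr).$$

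### 2.3 The Clairvoyant Value

Let $\lambda$ be a finitely supported law on $[0,\infty)$, with mean $\bar\lambda$. Let $\Gamma(\lambda,P)$ be the set of finitely supported laws of $(Z,\xi,s')$ such that

$$Z\sim\lambda,\qquad s'\sim P,\qquad \operatorname{Law}(\xi\mid Z)\in\mathcal Q.$$

Set $W_{H+1}=0$ and

$$
\begin{aligned}
G_h(\lambda,P)&=\inf_{\Gamma(\lambda,P)}\mathbb E\,W_{h+1}\bigl(s',\operatorname{Law}(Z\xi\mid s')\bigr),\\
W_h(s,\lambda)&=\inf_{\nu}\max_a\bigl\{\bar\lambda\,r_h(s,a)+G_h(\lambda,P_h^{s,a,\nu})\bigr\}.
\end{aligned}\tag{2}
$$

The **clairvoyant value** is $W=W_1(s_1,\delta_1)$. The variable $Z$ is the product of Nature's past multipliers. It may be correlated with $s'$, so past perturbations can anticipate the next transition.

Under (TV), every $\lambda$ that arises is some $\operatorname{Ber}(y)$, and (2) becomes

$$W_h(s,y)=\inf_\nu\max_a\Bigl\{y\,r_h(s,a)+\min_{\substack{y'\in[0,1]^{\mathcal S}\\ \mathbb E\,y'(s')=(1-\sigma)y}}\mathbb E\,W_{h+1}\bigl(s',y'(s')\bigr)\Bigr\},\tag{3}$$

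with $s'\sim P_h^{s,a,\nu}$. Adding the constraint $y'\le y$ would give the ordinary robust backup of the averaged kernel. Without that constraint, Nature can save its budget and spend it later.

## 3 Method

In this section, $\mathcal Q$ is a compact convex set of laws with mean $\gamma$ on one finite set $\Xi$. This holds under (TV). Lemma 11 reduces ($\phi$) to this case.

### 3.1 Promises

Let $\mathcal Z_h$ be the set of products of $h-1$ elements of $\Xi$. A *promise* at step $h$ is an $L_h$-Lipschitz function on $\mathcal Z_h$ that vanishes at $\min\mathcal Z_h$. Let $\mathcal C_h$ be the set of promises, so that $\mathcal C_1=\mathcal C_{H+1}=\{0\}$. Under (TV), a promise is a single number: a target for the remaining robust return.

Let $\mathcal N_h\subseteq\mathcal C_h$ be sup-norm $\varepsilon$-nets with at most $m$ elements each. A *node* is a triple $x=(h,s,u)$ with $u\in\mathcal N_h$. At $x$, the learner draws an action $a$ and a new promise $v\in\mathcal N_{h+1}$ from a distribution $\mu_x$. Define

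$$\mathcal Rv(z)=\min_{q\in\mathcal Q}\mathbb E_{\xi\sim q}\,v(z\xi),\qquad c_x(z,a,v)=u(z)-z\,r_h(s,a)-\mathcal Rv(z),$$

$$\kappa(x,\mu)=\max_{z\in\mathcal Z_h}\mathbb E_{(a,v)\sim\mu}\,c_x(z,a,v).$$

The cost $\kappa$ measures how far the reward and the new promise fall short of the old promise. The learner can compute it without knowing $P$ or $b$.

### 3.2 Implementation

For a block length $n$, set

$$R=L_1\max\{1,\max\Xi\}^H,\quad \iota=\log(2HSAm^2K^2),\quad \eta=\sqrt{\tfrac{\iota}{An}},\quad \beta=2\varepsilon+40R\sqrt{\tfrac{A\iota}{n}}.$$

**Algorithm 1 (Promise-keeping V-learning).** Initialize $U=0$ at step $H+1$. At every other node, set $U(x)=-R$ and let $\mu_x$ be uniform. In each episode:

1. Start at $x_1=(1,s_1,0)$. At a node $x=(h,s,u)$, draw $(a,v)\sim\mu_x$, play $a$, observe $s'$, and move to $(h+1,s',v)$.
2. After the episode, process the visited nodes in increasing order of $h$.
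   - Take $z$ attaining $\kappa(x,\mu_x)$. For every $v\in\mathcal N_{h+1}$, compute $y(v)=c_x(z,a,v)+U(h+1,s',v)$.
   - Record $\bar y=\sum_v\mu_x(v\mid a)\,y(v)$.
   - For the played $a$ and every $v$, multiply $\mu_x(a,v)$ by $\exp\bigl(-\frac{\eta}{\mu_x(a)+\eta}\cdot\frac{y(v)+4R}{8R}\bigr)$. Then renormalize.
   - If $x$ now has $n$ records, with average $Y$, set $U(x)\leftarrow\max\{U(x),\min\{R,Y-\beta\}\}$. Discard the records and reset $\mu_x$ to uniform.

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Ambiguity).** The ambiguity sets are of type (TV) or ($\phi$), with known divergence and radius.

**Assumption 2 (Rewards).** Rewards are known and depend only on the step, the state and the learner's action. The opponent affects them through the state.

The converse uses the following enlargement of a game.

**Definition (Decoy extension).** The states of a *decoy extension* of $M$ are copies of states of $M$, together with an absorbing zero-reward sink. Each opponent action projects to some $b\in\mathcal B$. Each learner action is a copy of some $a\in\mathcal A$ and earns the same reward. Two conditions hold:

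1. Every $a$ has a *genuine* copy, under which the next state is a copy of $s'\sim P_h(\cdot\mid s,a,b)$.
2. Every $b$ is the projection of an opponent action that sends all other copies, the *decoys*, to the sink.

A decoy extension has the same $V^\star$ and the same $W$ as $M$ (Lemma 12).

### 4.2 Main Results

**Theorem 1 (The clairvoyant value is attainable).** There is a learner such that, in every game and against every adaptive opponent,

$$\mathbb E\sum_{k=1}^KJ(\pi^k,\nu^k)\ \ge\ KW-o(K).$$

The error term is uniform over $\mathcal B$, the kernels and the opponent. Under (TV), the learner runs in polynomial time and the error term is

$$O\Bigl(H\ell\,(SA)^{1/4}K^{3/4}\sqrt{\log(2HSAK)}\Bigr).$$

**Theorem 2 (The clairvoyant value is optimal).** For every game $M$ and $\varepsilon>0$, there are decoy extensions $M_1,\dots,M_N$ that differ only in the labels of the learner's actions, and an opponent that draws its policies i.i.d., with the following property. For every learner and every $K$, some $M_j$ satisfies

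$$\mathbb E\sum_{k=1}^KJ(\pi^k,\nu^k)\le K\bigl(W(M)+\varepsilon\bigr).$$

On this family, the long-run minimax regret per episode therefore lies between $V^\star-W-\varepsilon$ and $V^\star-W$. Moreover, suppose a benchmark $F$ is unchanged by decoy extensions and some learner secures $KF-o(K)$ in every game. Then $F(M)\le W(M)$ for every $M$.

**Theorem 3 (Size of the loss).**

(a) Under (TV), every game satisfies $0\le V^\star-W\le\sigma\ell^2$.

(b) Under (TV) with $H\ge4$, there are two games with four states, two learner actions and four opponent actions such that every learner has linear regret on one of them. If $\sigma\le1/2$, then $\mathbb E\operatorname{Reg}(K)\ge\sigma\ell^2K/1536$.

(c) For every $\phi$ and $\sigma>0$, some game with $H=2$ has $W<V^\star$. Hence linear regret is unavoidable.

For the minimizer, let $D\ge V^\star$ be the value of the nominal game with rewards $\gamma^{h-1}r_h$. Under ($\phi$), $D$ is the ordinary nominal value.

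**Theorem 4 (The minimizer's benchmark).** Let the learner choose $b$, with $a$ hidden and rewards $r_h(s,b)$. Some learner ensures $\mathbb E\sum_kJ\le KD+\widetilde O(\sqrt K)$.

Conversely, for every $M$ and $\varepsilon>0$, there are finitely many games with the same $V^\star$ and $D$ as $M$, differing only in action labels, and one fixed Markov opponent, such that every learner has $\mathbb E\sum_kJ\ge K(D-\varepsilon)$ in one of them.

### 4.3 Proof Sketch

The promises telescope, giving $-J(\pi,\nu)\le\mathbb E\sum_h\kappa_h$ under the *nominal* law. The learner therefore has an observable cost to minimize. Within a block, the maximizers $z$ define an empirical law $\lambda$, and the hidden mixed actions have an average $\nu$. Duality for (2) at this pair supplies a good fixed choice $(a,v)$, and exponential weights competes with it.

For the converse, the opponent simulates $Z$ and stores it in the index of a state copy, encrypted with a fresh one-time pad. Decoys generate transitions correlated with $Z$, yet look exactly like genuine actions. Nature is allowed to depend on the episode's opponent policy, so it can use $Z$.

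## 5 Worked Example

This example proves Theorem 3(b). Fix a waiting time $w$ with $2\le w\le H-2$, and put $p=1-\gamma^w$. The states are $0$, $1$, an absorbing state $g$ with reward one, and the fail state. All other rewards are zero, and $s_1=1$. An opponent action is a pair of bits $(\theta,\theta')$. In state $i\in\{0,1\}$, write $Z=i\oplus\theta$. For $j\in\{1,2\}$, game $M_j$ runs as follows.

- At steps $h\le w$, draw $\xi\sim\operatorname{Ber}(\gamma)$ and move to $(Z\xi)\oplus\theta'$.
- At step $w+1$, action $j$ leads to $g$ with probability $p$. The other action leads to $g$ exactly when $Z=0$. All other outcomes are failures.

At step $w+1$, action $j$ is worth $\alpha=(p-\sigma)L_{w+2}$, and the opponent can hold the other action to zero. Hence

$$V^\star=\gamma^w\alpha=\gamma^{w+1}(1-\gamma^{w-1})\,\frac{1-\gamma^{H-w-1}}{\sigma}>0.$$

In each episode, let the opponent set $\theta_1=0$, draw independent uniform bits $\theta_2,\theta_3,\dots$, and play $(\theta_h,\theta_{h+1})$. Then $Z_{w+1}=\xi_1\cdots\xi_w$ is $\operatorname{Ber}(\gamma^w)$ and is independent of everything the learner has seen. Both actions reach $g$ with probability $p$, so the learner's observations have the same law in $M_1$ and $M_2$.

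The $\xi_h$ are admissible multipliers. By Lemma 5,

$$\mathbb E\,J(\pi^k,\nu^k)\le\mathbb E[Z_{w+1}V_{w+1}]=\gamma^w\alpha\,\Pr(a^k_{w+1}=j).$$

These probabilities sum to one over $j$. So one of the two games has $\mathbb E\operatorname{Reg}(K)\ge KV^\star/2$.

For $\sigma\le1/2$, take $w=\max\{2,\lfloor\ell/2\rfloor\}$. Then $\sigma(w+1)\le3/2$, $w-1\ge\ell/6$ and $H-w-1\ge H/4$. Using $\gamma^t\ge4^{-\sigma t}$ and $1-\gamma^t\ge\frac12\min\{1,\sigma t\}$ gives

$$V^\star\ge\frac18\cdot\frac{\sigma\ell}{12}\cdot\frac{\ell}{8}=\frac{\sigma\ell^2}{768}.\qquad\blacksquare$$

A learner who saw $b$ would have bounded expected regret here. It could decode $Z$ and try both actions until an outcome disagreed with $Z$. Also, the opponent's policies above are pure, so the lower bound survives if each ball is centered at the kernel averaged over the opponent's policy, as in [10].

## 6 Conclusion

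Under ambiguity, hiding the opponent's action changes the attainable value. The maximizer can secure $W\le V^\star$ and the minimizer can secure $D\ge V^\star$.

Optimality is over extensions of a game; a learner with prior knowledge of a particular game may do better. The learner of Theorem 1 uses memory within an episode, and our lower bounds allow such memory. We do not claim that $K^{3/4}$ is the optimal rate, and under ($\phi$) we prove only $o(K)$. Optimal rates, Markov learners and rewards that depend on the hidden action remain open.

## A Appendix Overview

Appendix B contains the deterministic arguments. Appendix C adds concentration and proves Theorem 1. Appendix D proves the remaining results. Apart from textbook facts, the only imported result is the nominal guarantee of [6], used for the upper bound in Theorem 4.

We write $\mathsf d$ for the Wasserstein-1 distance and $\lambda(u)=\mathbb E_{z\sim\lambda}u(z)$.

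## B Deterministic Reduction

### B.1 Auxiliary Lemmas

**Lemma 5 (Multiplier form).** Formula (1) is the worst-case expectation for every $V\ge0$ that, under (TV), vanishes at the fail state.

Suppose also that the nominal process is enlarged by multipliers $\xi_h$. Assume that, given the past and the step-$h$ choices, $\xi_h$ has a law in $\mathcal Q$ and $s_{h+1}$ has its nominal law. Then for every $t\le H+1$,

$$J(\pi,\nu)\le\mathbb E\Bigl[\sum_{h<t}\xi_1\cdots\xi_{h-1}\,r_h+\xi_1\cdots\xi_{t-1}V_t\Bigr].$$

*Proof.* Under ($\phi$), a coupling gives $Q(s')=P(s')\mathbb E[\xi\mid s']$, which lies in the ball by Jensen's inequality. Conversely, $Q$ gives $\xi=Q(s')/P(s')$.

Under (TV), a coupling gives the measure $P(s')\mathbb E[\xi\mid s']\le P(s')$, of mass $\gamma$. Adding mass $\sigma$ at the fail state yields a member of the ball with the same expectation. Conversely, if $Q$ is in the ball, then $\min\{P,Q\}$ has mass at least $\gamma$. Scale it to mass $\gamma$ and write it as $P(s')\Pr(\xi=1\mid s')$. Then $\mathbb E[\xi V]\le\mathbb E_QV$.

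For the last claim, (1) gives $V_h\le\mathbb E[r_h+\xi_hV_{h+1}\mid\text{past}]$. Iterate. ∎

**Lemma 6 (Regularity).** Let $\mathcal Q$ be convex with common mean $\gamma$. Then $W_h(s,\cdot)$ is convex under mixtures and $L_h$-Lipschitz for $\mathsf d$, and

$$0\le W_h(s,\lambda)\le\bar\lambda V_h^\star(s)\le\bar\lambda L_h.$$

*Proof.* Use backward induction on $h$.

*Bounds.* The outer inequalities are immediate. For the middle one, take the minimizing $\nu$ in $V_h^\star(s)$. Independently of $Z$, draw $b\sim\nu$ and then $(\xi,s')$ from a nearly optimal coupling for $\rho(P_h(\cdot\mid s,a,b),V_{h+1}^\star)$. This law is feasible because $\mathcal Q$ is convex. Its objective in $G_h$ is at most $\bar\lambda\,\mathbb E[\xi V_{h+1}^\star(s')]$.

*Convexity.* Take two pairs $(\lambda^i,\nu^i)$ and, for each $a$, a feasible joint law for each pair. A mixture of these laws is feasible for the corresponding mixture of the pairs, because $\mathcal Q$ is convex and $P_h^{s,a,\nu}$ is linear in $\nu$. Its conditional law of $Z\xi$ given $s'$ is a mixture of the two conditional laws. By induction, its objective is at most the mixture of the two objectives. Maximize over $a$ and take infima.

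*Lipschitz bound.* Let $(Z,Z')$ be an optimal coupling of $\lambda$ and $\lambda'$. Given a law in $\Gamma(\lambda,P)$, attach $Z'$ independently of $(\xi,s')$ given $Z$. Convexity of $\mathcal Q$ puts the law of $(Z',\xi,s')$ in $\Gamma(\lambda',P)$. Also,

$$\mathbb E\,\mathsf d\bigl(\operatorname{Law}(Z\xi\mid s'),\operatorname{Law}(Z'\xi\mid s')\bigr)\le\mathbb E[|Z-Z'|\xi]=\gamma\,\mathsf d(\lambda,\lambda').$$

The reward term changes by at most $\mathsf d(\lambda,\lambda')$. The constant is thus $1+\gamma L_{h+1}=L_h$. ∎

### B.2 Certificate and Duality

We now work in the setting of Section 3.

**Lemma 7 (Promise certificate).** Let $\pi$ be defined by distributions $(\mu_x)$. For every $\nu$, under the nominal law,

$$-J(\pi,\nu)\le\mathbb E\sum_{h=1}^H\kappa(x_h,\mu_{x_h}).$$

*Proof.* The robust value is a function $V(x)$ of the node $x=(h,s,u)$. Put

$$\Delta(x)=\max_{z\in\mathcal Z_h}\{u(z)-zV(x)\}.$$

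For $x'=(h+1,s',v)$, $z\in\mathcal Z_h$ and $\xi\in\Xi$, we have $z\xi V(x')\ge v(z\xi)-\Delta(x')$. Taking expectations under any coupling in (1) gives

$$z\,\rho\bigl(P,V(h+1,\cdot,v)\bigr)\ge\mathcal Rv(z)-\mathbb E_{s'\sim P}\Delta(x').$$

Average over $(a,v)$ and $b$:

$$u(z)-zV(x)\le\mathbb E_{\mu_x}c_x(z,a,v)+\mathbb E\Delta(x').$$

The last term does not depend on $z$, so $\Delta(x)\le\kappa(x,\mu_x)+\mathbb E\Delta(x')$. Finally, $\Delta=0$ at step $H+1$ and $\Delta(x_1)=-J(\pi,\nu)$. ∎

For any promise $u\in\mathcal C_h$, define

$$\Psi(h,s,u)=\max_{\lambda\in\Delta(\mathcal Z_h)}\{\lambda(u)-W_h(s,\lambda)\}.$$

Then $\Psi(x_1)=-W$, and $\Psi=0$ at step $H+1$. Since $|u|\le R$, $0\le W_h\le R$ and $u$ has a zero, $|\Psi|\le R$.

**Lemma 8 (One-step duality).** For every node $x=(h,s,u)$ with $h\le H$, every $\lambda\in\Delta(\mathcal Z_h)$ and every $\nu$,

$$\min_{a\in\mathcal A,\ v\in\mathcal N_{h+1}}\Bigl\{\mathbb E_{z\sim\lambda}c_x(z,a,v)+\mathbb E_{s'\sim P_h^{s,a,\nu}}\Psi(h+1,s',v)\Bigr\}\le\Psi(x)+2\varepsilon.$$

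*Proof.* We first show that, for every $P$,

$$\max_{v\in\mathcal C_{h+1}}\bigl\{\lambda(\mathcal Rv)-\mathbb E_P\Psi(h+1,s',v)\bigr\}\ge G_h(\lambda,P).\tag{4}$$

Choose laws $q_z\in\mathcal Q$ and $\lambda_{s'}\in\Delta(\mathcal Z_{h+1})$. Let $Z\sim\lambda$ and $\xi\sim q_Z$, and let $s'\sim P$ and $Z''\sim\lambda_{s'}$. The left side of (4) equals

$$\max_v\ \min_{(q_z),(\lambda_{s'})}\bigl\{\mathbb E\,v(Z\xi)-\mathbb E\,v(Z'')+\mathbb E\,W_{h+1}(s',\lambda_{s'})\bigr\}.$$

The domains are compact and convex. The objective is linear in $v$, and it is convex and continuous in the other variables by Lemma 6. The minimax theorem and Kantorovich–Rubinstein duality turn the expression into

$$\min_{(q_z),(\lambda_{s'})}\bigl\{L_{h+1}\,\mathsf d(\operatorname{Law}(Z\xi),\operatorname{Law}(Z''))+\mathbb E\,W_{h+1}(s',\lambda_{s'})\bigr\}.$$

Join $(Z,\xi)$ and $(s',Z'')$ along an optimal coupling of $Z\xi$ and $Z''$. The resulting law of $(Z,\xi,s')$ lies in $\Gamma(\lambda,P)$. By Lemma 6, its objective is at most $\mathbb E\,W_{h+1}(s',\lambda_{s'})+L_{h+1}\mathbb E|Z\xi-Z''|$. This proves (4).

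Replacing $v$ by a nearest net point changes each of $\mathcal Rv$ and $\Psi(h+1,\cdot,v)$ by at most $\varepsilon$. The minimum in the lemma is therefore at most

$$\lambda(u)-\max_a\{\bar\lambda r_h(s,a)+G_h(\lambda,P_h^{s,a,\nu})\}+2\varepsilon\le\lambda(u)-W_h(s,\lambda)+2\varepsilon\le\Psi(x)+2\varepsilon.\qquad\blacksquare$$

## C Statistical Verification

### C.1 One Block

The next lemma is the implicit-exploration argument of [12, 13], in the form we need.

**Lemma 9.** In rounds $t\le n$, draw $(a_t,v_t)\sim\mu_t$ on $\mathcal A\times\mathcal N$, where $|\mathcal N|\le m$. Observe $y_t(v)\in[0,1]$ for all $v$, with conditional mean $g_t(a_t,v)$ for a predictable function $g_t$. Let $\mu_1$ be uniform and

$$\mu_{t+1}\propto\mu_te^{-\eta\hat g_t},\qquad \hat g_t(a,v)=\frac{\mathbf 1\{a=a_t\}\,y_t(v)}{\mu_t(a)+\eta},$$

where $\eta=\sqrt{\iota/(An)}$ and $\iota\ge\log(Am)$. Put $\bar y_t=\sum_v\mu_t(v\mid a_t)y_t(v)$. With probability at least $1-2Ame^{-\iota}$,

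$$\sum_t\bar y_t\le\min_{a,v}\sum_tg_t(a,v)+5\sqrt{An\iota}.$$

*Proof.* Put $\omega_t=\eta/(\mu_t(a_t)+\eta)\in[0,1]$. Then $\langle\mu_t,\hat g_t\rangle\ge\bar y_t-\omega_t$ and $\eta\langle\mu_t,\hat g_t^2\rangle\le\omega_t$. The exponential-weights inequality gives, for all $(a,v)$,

$$\sum_t\bar y_t\le\sum_t\hat g_t(a,v)+\frac\iota\eta+\frac32\sum_t\omega_t.$$

Each $\omega_t$ has conditional mean at most $\eta A$. By Azuma–Hoeffding, $\sum_t\omega_t\le\eta An+\sqrt{n\iota/2}$, except with probability $e^{-\iota}$.

Fix $(a,v)$ and write $p=\mu_t(a)$. Then

$$\mathbb E[\hat g_t+\eta\hat g_t^2\mid\text{past}]\le g_t\,\frac{p(p+2\eta)}{(p+\eta)^2}\le g_t.$$

Since $\eta\hat g_t\in[0,1]$ and $e^x\le1+x+x^2$ on that interval, $\exp(\eta\sum_t(\hat g_t-g_t))$ is a supermartingale. Hence $\sum_t\hat g_t\le\sum_tg_t+\iota/\eta$, except with probability $e^{-\iota}$. Take a union bound and substitute $\eta$. ∎

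### C.2 Finite Multiplier Sets

**Proposition 10.** Algorithm 1 satisfies

$$KW-\mathbb E\sum_kJ(\pi^k,\nu^k)\le KH\beta+7RH(Smn+1).$$

*Proof.* We always have $|U|\le R$, and hence $|y(v)|\le4R$. Apply Lemma 9 to $(y+4R)/(8R)$ in each block at each node. Visits occur at stopping times, and an unfinished block can be padded with zero losses. There are at most $HSmK$ pairs of a node and a block index. So all the bounds hold on an event $\mathcal E$ of probability at least $1-1/K$.

*Optimism.* We claim that on $\mathcal E$, $U\le\Psi$ at all times. This holds initially. Suppose it holds until a block at $x=(h,s,u)$ ends. At the block's $t$-th visit, let $z_t$ be the maximizer, $\nu_t$ the opponent's mixed action and $U_t$ the table. Before rescaling,

$$g_t(a,v)=c_x(z_t,a,v)+\mathbb E_{s'\sim P_h^{s,a,\nu_t}}U_t(h+1,s',v).$$

Bound $U_t$ by $\Psi$. Apply Lemma 8 with $\lambda$ the empirical law of the $z_t$ and $\nu$ the average of the $\nu_t$. With Lemma 9, the block average satisfies

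$$Y\le\Psi(x)+2\varepsilon+40R\sqrt{A\iota/n}=\Psi(x)+\beta.$$

So the update preserves the claim, and the cap at $R$ has no effect.

*Telescoping.* Let $U_k$ be the table at the start of episode $k$. Given the past up to the node $x_{k,h}$, the record $\bar y_{k,h}$ has mean $\kappa_{k,h}+\mathbb E\,U_k(x_{k,h+1})$. Lemma 7 therefore gives

$$KW-\mathbb E\sum_kJ\le\mathbb E\Bigl[\sum_k\bigl(W+U_k(x_1)\bigr)+\sum_{k,h}\bigl(\bar y_{k,h}-U_k(x_{k,h})\bigr)\Bigr].$$

On $\mathcal E$, the first sum is nonpositive. A finished block at $x$ contributes at most $n\beta+n(U^{\rm new}(x)-U^{\rm old}(x))$ to the second sum. These increments of $U(x)$ total at most $2R$. The unfinished block at $x$ contributes at most $5Rn$. The second sum is thus at most $KH\beta+7Rn\cdot HSm$.

Off $\mathcal E$, the bracket is at most $7RHK$, which adds at most $7RH$ in expectation. ∎

### C.3 General Divergences and Proof of Theorem 1

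**Lemma 11.** Assume ($\phi$) and fix $\varepsilon\in(0,1)$. There is a finite set $\Xi\ni1$ such that the operator $\rho_\Xi$ defined by $\mathcal Q_\Xi=\mathcal Q\cap\Delta(\Xi)$ satisfies

$$\rho_\Xi(P,V)\le\rho(P,V)+4\varepsilon\|V\|_\infty\qquad\text{for all }P\text{ and all }V\ge0.$$

*Proof.* Choose $T\ge1$ with $\phi(t)\ge\sigma t/\varepsilon$ for $t\ge T$. Every admissible $\xi$ then has $\mathbb E(\xi-T)_+\le\varepsilon$. Since $\mathbb E(1-\xi)_+=\mathbb E(\xi-1)_+\ge\mathbb E(\xi-T)_+$, some $\tau\in[0,1]$ makes

$$\xi_1=\min\{\xi,T\}+\tau(1-\xi)_+$$

have mean one. This variable lies between $\xi$ and $1$, so $\phi(\xi_1)\le\phi(\xi)$. Also $\mathbb E|\xi_1-\xi|\le2\varepsilon$.

Put $\xi_2=(1-\varepsilon)\xi_1+\varepsilon$. Then $\mathbb E\phi(\xi_2)\le(1-\varepsilon)\sigma$ and $\mathbb E|\xi_2-\xi|\le4\varepsilon$.

Let $\Xi$ be a grid of $[0,T]$ that contains $0$, $1$ and $T$, and on which the linear interpolant of $\phi$ exceeds $\phi$ by at most $\varepsilon\sigma$. Round $\xi_2$ randomly and without bias to its neighboring grid points. The resulting law lies in $\mathcal Q_\Xi$, and rounding leaves $\mathbb E[\xi_2V]$ unchanged. ∎

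*Proof of Theorem 1.* Under (TV), $R\le\ell$. If $K<SA$, the bound follows from $W\le\ell$ and $J\ge0$. Otherwise take

$$m=\lceil(K/SA)^{1/4}\rceil,\qquad\varepsilon=\ell/m,\qquad n=Am^2.$$

Each $\mathcal C_h$ is an interval of length at most $2\ell$, so the nets exist. Then $\beta\le42\ell\sqrt\iota/m$ and $Smn\le8(SA)^{1/4}K^{3/4}$, and Proposition 10 gives the stated rate. There are at most $HSm$ nodes, each with at most $Am$ weights, so the running time is polynomial.

Under ($\phi$), run Algorithm 1 for $\mathcal Q_\Xi$ with $\varepsilon$-nets and $n=\lceil\sqrt K\rceil$. Since $\mathcal Q_\Xi\subseteq\mathcal Q$, induction in (2) gives $W_\Xi\ge W$. The operator $\rho_\Xi$ is monotone and commutes with adding constants, so Lemma 11 gives $J\ge J_\Xi-4\varepsilon H^2$. For fixed $\varepsilon$, Proposition 10 now yields

$$KW-\mathbb E\sum_kJ\le(4H^2+2H)\varepsilon K+o(K).$$

The $o(K)$ term depends only on $\varepsilon,\phi,\sigma,H,S,A$. Let $\varepsilon$ tend to zero slowly enough with $K$. ∎

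## D Lower Bounds and Specializations

### D.1 Proof of Theorem 2

**Lemma 12.** A decoy extension preserves $V^\star$ and $W$.

*Proof.* We show by backward induction that each copy of $s$ has values $V_h^\star(s)$ and $W_h(s,\cdot)$.

By (1), $\rho(P,V)$ depends only on the law of $V(s')$. So genuine actions have their original robust payoffs.

Likewise, $G_h$ is unchanged when next states are split into copies. For one inequality, draw the copy independently of $(Z,\xi)$ given $s'$. For the other, merge the copies and use the convexity in Lemma 6.

The genuine actions thus ensure that neither value decreases. The opponent can lift any $\nu$ to actions that send all decoys to the sink. Each decoy is then no better than its genuine copy, so neither value increases. ∎

**Construction.** Starting from $(1,s_1,\delta_1)$, we generate finitely many *positions* $(h,s,\lambda)$. At each position with $h\le H$, choose a mixed action $\nu$ and, for every $a$, a law in $\Gamma(\lambda,P_h^{s,a,\nu})$. Write $\lambda_{a,s'}=\operatorname{Law}(Z\xi\mid s')$. By (2), the choices can be made so that for all $a$,

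$$\bar\lambda r_h(s,a)+\mathbb E\,W_{h+1}(s',\lambda_{a,s'})\le W_h(s,\lambda)+\frac{\varepsilon}{2H}.\tag{5}$$

If $s'$ has probability zero, set $\lambda_{a,s'}=\delta_1$. The next positions are the triples $(h+1,s',\lambda_{a,s'})$.

Let $\mathcal Z$ be the union of the supports of all these laws $\lambda$. Give this finite set any cyclic group operation $\oplus$. Fix $q_0\in\mathcal Q$, and let $T\ge1$ bound the multipliers under $q_0$ and under all chosen laws. Take $N\ge2H^2T^H/\varepsilon$.

The step-$h$ states of $M_j$ are the sink and the triples $(s,\lambda,i)$, where $(h,s,\lambda)$ is a position and $i\in\mathcal Z$. The initial state is $(s_1,\delta_1,1)$. Learner actions are $(a,j')\in\mathcal A\times[N]$. Opponent actions are $(b,\theta,\theta',f)\in\mathcal B\times\mathcal Z^2\times\{0,1\}$.

- If $j'=j$, draw $s'\sim P_h(\cdot\mid s,a,b)$ and then $z'\sim\lambda_{a,s'}$.
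- If $j'\ne j$, put $z=i\ominus\theta$. If $f=1$ or $\lambda(\{z\})=0$, move to the sink. Otherwise draw $(\xi,s')$ from the chosen law conditioned on $Z=z$, and put $z'=z\xi$.

Unless it is the sink, the next state is $(s',\lambda_{a,s'},z'\oplus\theta')$. These games are decoy extensions of $M$, and they differ only by a permutation of $[N]$.

In each episode, the opponent lets $\theta_1$ be the group identity and draws $\theta_2,\dots,\theta_{H+1}$ independently and uniformly. At step $h$, it draws $b$ from the position's $\nu$ and plays $(b,\theta_h,\theta_{h+1},0)$. For each pad $\theta$, this is a Markov policy.

**The learner's observations do not depend on $j$.** Put $Z_h=i_h\ominus\theta_h$. We claim that, given all the learner's observations through its arrival at step $h$, $Z_h$ has law $\lambda_h$. This holds at $h=1$.

Suppose it holds at step $h$. The learner's next choice is conditionally independent of $Z_h$. For a genuine action and a decoy alike, $(s_{h+1},Z_{h+1})$ then has conditional law

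$$(s',z')\mapsto P_h^{s,a,\nu}(s')\,\lambda_{a,s'}(\{z'\}).$$

The pad symbol $\theta_{h+1}$ has not yet been used. So $i_{h+1}=Z_{h+1}\oplus\theta_{h+1}$ is uniform and independent of this pair and of the earlier observations. This proves the claim at step $h+1$. It also shows that the observations over all $K$ episodes have the same law for every $j$.

**Payoff.** Apply Lemma 5 for each pad. At a decoy step, use the drawn $\xi$, whose law given $Z=z$ lies in $\mathcal Q$. At a genuine step, use an independent draw from $q_0$. If index $j$ is not used in the episode, then $\xi_1\cdots\xi_{h-1}=Z_h$ for every $h$. Hence

$$\mathbb E\,J(\pi^k,\nu^k)\le\mathbb E\sum_hZ_hr_h+HT^H\Pr(\text{episode }k\text{ uses index }j).$$

By the claim, the first term equals $\mathbb E\sum_h\bar\lambda_hr_h$. Telescoping (5) bounds it by $W+\varepsilon/2$.

An episode uses at most $H$ indices, and their law does not depend on $j$. The average over $j$ of the second term is therefore at most $H^2T^H/N\le\varepsilon/2$. Sum over $k$, and choose a $j$ whose total is at most the average. ∎

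### D.2 Proof of Theorem 3

(a) Lemma 6 gives $W\le V^\star$ and $W_{h+1}(s',y')\ge W_{h+1}(s',1)-\ell(1-y')$. At $y=1$, the constraint in (3) is $\mathbb E[1-y'(s')]=\sigma$. Thus

$$W_h(s,1)\ge\min_\nu\max_a\{r_h(s,a)+\mathbb E\,W_{h+1}(s',1)\}-\sigma\ell.$$

It follows that $W\ge V^0-\sigma H\ell$, where $V^0$ is the undiscounted nominal value. Since $V^\star\le\min\{V^0,\ell\}$ and $W\ge0$,

$$V^\star-W\le\min\{\sigma H\ell,\ell\}=\sigma\ell^2.$$

(b) See Section 5.

(c) For $p\in(0,1)$, let

$$d(t)=p\,\phi(t/p)+(1-p)\,\phi\bigl((1-t)/(1-p)\bigr),\qquad t\in[0,1].$$

By superlinearity, we can take $p$ so close to one that $d(0)>\sigma$. Let $t_1$ and $t_2$ be the smallest $t$ with $d(t)\le\sigma$ and $d(t)\le2\sigma$, respectively. Then $t_1>0$, and $t_2<t_1$ by continuity.

The game has one learner action, two opponent actions and zero reward at step 1. The first opponent action leads surely to a state with reward $t_1$. The second leads to a state with reward $1$ with probability $p$, and otherwise to a state with reward $0$. Both actions have robust value $t_1$, so $V^\star=t_1$.

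Take $\nu$ uniform in (2). Leave the first action's outcome unchanged, and reweight the second action's outcomes from $p$ to $t_2$. The divergence is $d(t_2)/2\le\sigma$. Hence $W\le(t_1+t_2)/2<V^\star$. Theorem 2 and Lemma 12 then give linear regret. ∎

### D.3 Proof of Theorem 4

An independent multiplier in (1) gives $\rho(P,V)\le\gamma\,\mathbb E_PV$, with equality when $P$ is a point mass. So $J$ is at most the nominal return with rewards $\gamma^{h-1}r_h$.

The main theorem of [6] applies to any finite nominal game with losses in $[0,1]$, against adaptive Markov opponents whose actions are unseen. With high probability, it bounds the learner's cumulative value by $K$ times the minimax value plus $\widetilde O(\sqrt K)$, up to factors polynomial in the horizon and the numbers of states and learner actions. Applying it to the discounted rewards, with failure probability $1/K$, proves the upper bound.

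For the converse, keep the states of $M$. Give the learner actions $(b,j')\in\mathcal B\times[N]$, with reward $r_h(s,b)$. Give the opponent actions $(a,f)$, where $f:\mathcal B\to\mathcal S$. In game $j$, an action with $j'=j$ uses the row $P_h(\cdot\mid s,a,b)$. Any other action moves deterministically to $f(b)$. The fail state, if there is one, stays absorbing.

The opponent can let $f$ select a state of largest continuation value. Actions with $j'\ne j$ are then no better for the learner than those with $j'=j$. By backward induction, $V^\star$ and $D$ are unchanged.

Let the opponent draw $a$ from a maximin Markov policy of the discounted nominal game. Let it draw each $f(b)$ from $P_h(\cdot\mid s,a,b)$ averaged over that policy. The learner's observations then have the same law for every $j$, and the expected discounted nominal return is at least $D$.

Rows with $j'\ne j$ are point masses, and $\rho\ge0$ on the other rows. Hence $V_h\ge\mathbb E[r_h+\gamma\mathbf 1\{j'\ne j\}V_{h+1}]$. Iterating,

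$$\mathbb E\,J(\pi^k,\nu^k)\ge D-H\Pr(\text{episode }k\text{ uses index }j).$$

The average of this probability over $j$ is at most $H/N$. Take $N\ge H^2/\varepsilon$, sum over $k$, and choose a $j$ whose total is at least the average. ∎
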